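\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Unif}{Unif}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Linear Readouts and the Cost of Universality in Boson-Sampling Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kurkin et al.\ recently showed that a boson sampler followed by a fixed readout map can be a universal generative model. Their multiphoton readouts are nonlinear, and they train the resulting models through a surrogate loss. We ask what can be generated with a \emph{linear} readout, where each of the $m$ modes has an $n$-bit label and the output is the XOR of the labels of the detected photons. Such models can be trained classically on the true output loss, and a family built from BCH codes is at once monotone in expressivity, eventually universal and hard to sample. Our main results determine the cost of linearity, for any number of photons. First, if it takes $d$ labels to get from one string to another, the product of their probabilities is exponentially small in $d$. A polynomial-size model therefore gives non-negligible probability to at most one point of a random data set. Second, universality with error tending to zero requires $(1-o(1))2^n$ modes. The single-photon construction is thus asymptotically optimal, although parameter counting only demands about $2^{n/2}$ modes. For targets supported on $t$ strings, with $t$ a large constant, the optimal number of modes is $\Theta_t(2^{n(1-1/t)})$.
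\end{abstract}

\section{Introduction}

Some quantum generative models can be optimized on a classical computer, so that quantum hardware is needed only for sampling. This approach was developed for instantaneous quantum polynomial-time (IQP) circuits \cite{recio}, which become universal when hidden qubits are added and then discarded \cite{iqp}. It has since been carried over to linear optics \cite{source,gottlieb,kolarovszki}, and to non-binary photon counts \cite{rubio}. Kurkin et al.\ \cite{source} introduced the Extended Boson Sampling Born Machine (EBSBM), in which a fixed readout turns a detection pattern into an $n$-bit string. They constructed families that grow to universality while inheriting the hardness of boson sampling. Because their readouts are nonlinear, the classical estimator for parities does not apply to the output. They instead lift the data to detection patterns and minimize a surrogate loss there.

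The question of this paper is what happens if the readout is required to be linear over $\F$. This is the class for which no surrogate is needed. It includes discarding modes, as in the IQP construction, and it includes the universal single-photon model of \cite{source}, which has $2^n$ modes. Can many interfering photons do better? Seron et al.\ \cite{seron} give algorithms for linear statistics of boson sampling, but we know of no work on which distributions these statistics can have. The available obstructions are the support and parameter counts of \cite{source}. They leave room for universality at about $2^{n/2}$ modes, and do not prevent a polynomial-size model from fitting a small data set. We show that linear readouts retain the three structural properties sought in \cite{source}, and that neither of these savings is possible. Interference does give a quadratic saving on some targets, so the lower bounds cannot be obtained by treating the photons as independent.

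Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:training} treats training and constructs a monotone, universal and hard family. Section~\ref{sec:main} contains the main results: an inequality for distant outputs, a rigidity theorem, and the resulting bounds on the number of modes. Section~\ref{sec:discussion} lists what remains open. Three auxiliary estimates are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute. In particular, they do not depend on the numbers of modes, photons or output bits. Logarithms are natural unless a base is shown.

\subsection{Linear optics and boson sampling}

We write $k$-photon states on $m$ modes as homogeneous polynomials of degree $k$ in the creation operators, and identify a vector in $\mathbb C^m$ with a linear form. For any orthonormal basis $u_1,\dots,u_m$, the monomials $\prod_j u_j^{s_j}$ are orthogonal, with squared norms $\prod_j s_j!$. Equivalently, $\|P\|^2=\E|P(g)|^2$ for a standard complex Gaussian vector $g$. For arbitrary vectors,
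\begin{equation}\label{eq:inner}
\langle v_1\cdots v_k,\;v'_1\cdots v'_k\rangle=\Per\big(\langle v_i,v'_j\rangle\big)_{i,j}.
\end{equation}
An interferometer $U\in\mathcal U(m)$ with columns $u_1,\dots,u_m$ sends the input $|1^k0^{m-k}\rangle$ to $\psi=u_1\cdots u_k$. Counting photons in the standard modes gives a pattern $s\in\mathbb N^m$ \cite{aa}.

\subsection{Linear readouts}

\begin{definition}[Linear EBSBM]
A \emph{linear readout} is a map
\[
f(s)=b+\sum_{j=1}^m s_j\ell_j\in\F^n,
\]
with a fixed offset $b\in\F^n$ and fixed \emph{labels} $\ell_j\in\F^n$. We write $L=\{\ell_1,\dots,\ell_m\}$, and $q$ for the distribution of $f(s)$. The \emph{label length} $|z|_L$ is the least number of labels with sum $z$, or $\infty$ if there is no such sum.
\end{definition}

\begin{definition}[Universality]
A readout is \emph{$\varepsilon$-universal} for a class of distributions if for every $p$ in the class there are $k\le m$ and $U$ such that the total variation distance satisfies $d_{\rm TV}(p,q)\le\varepsilon$. If no class is named, we mean all distributions on $\F^n$.
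\end{definition}

Our lower bounds allow $k$ to depend on the target. Our constructions use a fixed $k$.

Let $\chi_\alpha(y)=(-1)^{\alpha\cdot y}$. A scalar or vector function of $\alpha\in\F^n$ has a unique expansion $\sum_y\chi_\alpha(y)F^y$, and its \emph{spectrum} is $\{y:F^y\ne0\}$. Let $\psi^y$ be the component of $\psi$ on the patterns with $f(s)=y$. These components are orthogonal, and $\|\psi^y\|^2=q(y)$. With $D_\alpha=\operatorname{diag}(\chi_\alpha(\ell_j))_j$ and $A_\alpha=(\langle u_i,D_\alpha u_j\rangle)_{i,j\le k}$, we have
\begin{align}
\psi_\alpha&:=\sum_y\chi_\alpha(y)\psi^y=\chi_\alpha(b)\prod_{i\le k}(D_\alpha u_i),\label{eq:orbit}\\
\hat q(\alpha)&:=\sum_y\chi_\alpha(y)q(y)=\langle\psi,\psi_\alpha\rangle=\chi_\alpha(b)\Per A_\alpha.\label{eq:char}
\end{align}

\begin{remark}[Collisions]\label{rem:coll}
We keep all patterns, since this is the distribution whose parities the estimator of \cite{source} computes. Suppose one postselects on the absence of collisions, and collisions have probability at most $\varepsilon'$. Then $q$ moves by at most $\varepsilon'$ in total variation, and each probability grows by at most a factor $1/(1-\varepsilon')$. Our bounds transfer with these corrections. We do not assume the dilute regime $m\gg k^2$.
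\end{remark}

\section{Classical training with a linear readout}\label{sec:training}

For a normalized stationary kernel on $\F^n$ with spectral measure $\Lambda$, the squared Maximum Mean Discrepancy is $\mathrm{MMD}^2(p,q)=\E_{\alpha\sim\Lambda}(\hat p(\alpha)-\hat q(\alpha))^2$. By \eqref{eq:char}, the estimator used for the bare sampler in \cite{source,gottlieb} applies directly to the output of a linear EBSBM.

\begin{lemma}[Training without a lift]\label{lem:train}
One sample from $\Lambda$, two samples from $p$ and $O(m(n+k))$ arithmetic operations give an unbiased estimate of $\mathrm{MMD}^2(p,q)$ with values in $[-4,4]$. For a differentiable parametrization of $U$, its gradient is an unbiased estimate of the gradient of the loss.
\end{lemma}

\begin{proof}
For uniform $\sigma\in\{\pm1\}^k$, let $R=\chi_\alpha(b)\operatorname{Re}\prod_i\sigma_i(A_\alpha\sigma)_i$. This has mean $\hat q(\alpha)$ and modulus at most $1$ \cite{gurvits,glynn}. Output $(\chi_\alpha(y)-R)(\chi_\alpha(y')-R')$, where $y,y'\sim p$ and the copy $R'$ are independent given $\alpha$. The expectation is a finite sum with weights independent of $U$, so it commutes with differentiation.
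\end{proof}

\begin{remark}[Why this class]
Linear readouts are the only ones whose output parities are phase shifters. Suppose $1\le k<m$ and an output bit has sign $e^{i(\phi_0+\phi\cdot s)}$ on all collision-free patterns. Moving one photon shows that $e^{i(\phi_j-\phi_{j'})}=\pm1$ for all $j,j'$. Hence the bit is an affine function of $s$ over $\F$.
\end{remark}

A sequence of models has the \emph{MUH property} of \cite{source} if (P1) each level represents every distribution of the previous one, (P2) some level is universal, and (P3) the polynomial-size levels inherit the worst-case hardness of boson sampling.

\begin{theorem}[A linear MUH family]\label{thm:muh}
For large $n$ there is a sequence of linear EBSBMs in the dilute regime with the MUH property. It uses $k=\Theta(n/\log n)$ photons, starts at $O(n^6)$ modes and ends at $2^n+k-1$ modes.
\end{theorem}

\begin{proof}
Let $r=\lceil6\log_2n\rceil$, $k=\lfloor n/r\rfloor$ and $b=0$. The first level has a mode for each nonzero $\gamma\in\mathbb F_{2^r}$, with label $(\gamma,\gamma^3,\dots,\gamma^{2k-1})$ padded to $n$ bits. Each later level adds one mode. We first add $k$ modes with label $0$, and then one for each missing nonzero label.

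The embedding $U\mapsto U\oplus1$ gives P1. At the last level, route $k-1$ photons to distinct modes with label $0$. The remaining modes carry every label once, and giving the last photon the amplitudes $\sqrt{p(y)}$ realizes any $p$. This is P2.

The labels of the first level are the parity-check columns of a binary BCH code correcting $k$ errors. Syndrome decoding \cite{massey} recovers $s\bmod2$ from $f(s)$ in polynomial time. This vector has weight $k$ exactly when $s$ is collision-free, and then it equals $s$. A classical sampler for any polynomial-size level therefore samples the collision-free patterns of an arbitrary $k$-photon, $(2^r-1)$-mode interferometer, flagging collisions, with no increase in total variation error. This is P3.
\end{proof}

\section{Linear readouts: expressivity, rigidity and universality}\label{sec:main}

Both lower bounds start from the fact that a contraction with a large permanent is close to a permutation matrix with phases. We need a version with no dependence on $k$. For a $k\times k$ matrix of operator norm at most $1$, let
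\[
\Delta(A)=k-\sum_{i,j}|A_{ij}|^4 .
\]

\begin{lemma}[Stability of the permanent]\label{lem:per}
If $\|A\|_{\rm op}\le1$ and $\Sigma=\sum_i(1-\max_j|A_{ij}|)$, then
\[
|\Per A|\le e^{-\Sigma/18}\le e^{-\Delta(A)/72}.
\]
Moreover, some permutation $\pi$ satisfies $\sum_i(1-|A_{i\pi(i)}|^2)\le2\Delta(A)$.
\end{lemma}

Berkowitz and Devlin \cite{bd} proved the bound $2\exp(-\Sigma^2/(10^5k))$ and conjectured an exponent linear in $\Sigma$. Appendix~\ref{app:per} proves the lemma by changing the concentration step of their argument. We abbreviate $\Delta(A_\alpha)$ to $\Delta(\alpha)$.

\subsection{Distant outputs and small data sets}

\begin{theorem}[Distant outputs]\label{thm:two}
Let $Y,Y'$ be independent outputs of a linear EBSBM. For every $z\in\F^n$,
\[
\Pr[Y+Y'=z]\le4e^{-c|z|_L}.
\]
In particular, $q(y)q(y')\le4e^{-c|y+y'|_L}$ for all $y,y'$.
\end{theorem}

The rate is optimal up to $c$. Take $2k$ linearly independent labels, and split each photon evenly over its own two modes. If $z$ is the sum of all the labels, the probability is $2^{-|z|_L/2}$.

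We explain the idea before the proof. The probability in question is a Fourier coefficient of $\hat q(\alpha)^2$. This function is a polynomial of degree $2k$ in the signs $\chi_\alpha(\ell_j)$, and $k$ may be far larger than $|z|_L$. The next lemma connects it analytically to polynomials of low degree, at a cost governed by $\Delta(\alpha)$. A low-degree cutoff then removes the $\alpha$ for which this cost is large.

\begin{lemma}[Interpolation]\label{lem:interp}
There are polynomials $g_\alpha(\zeta)$, $\alpha\in\F^n$, such that:
\begin{enumerate}
\item[(i)] $g_\alpha(1)=\hat q(\alpha)^2$;
\item[(ii)] the coefficient of $\zeta^j$, as a function of $\alpha$, has spectrum in $\{y:|y|_L\le2j\}$;
\item[(iii)] $|g_\alpha(\zeta)|\le e^{\Delta(\alpha)/2}$ on $\mathcal D=\{\zeta\in\mathbb C:|1-\zeta|(1+|\zeta|)<17/16\}$.
\end{enumerate}
\end{lemma}

The cutoff uses level sets of the characteristic function in the manner of Hal\'asz \cite{halasz}, together with Chang's lemma \cite{chang}, whose standard short proof we include. Continuing from $\zeta=0$ to $\zeta=1$ is in the spirit of Barvinok's interpolation method \cite{barvinok}.

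\begin{proof}[Proof of Theorem~\ref{thm:two}]
With $\alpha$ uniform, let $\delta=\Pr[Y+Y'=z]=\E_\alpha\chi_\alpha(z)\hat q(\alpha)^2$. Assume $\delta>0$ and put $\tau=\log(4/\delta)$. We must show that $|z|_L=O(\tau)$.

\emph{The cutoff.} The set $B=\{\alpha:\hat q(\alpha)^2\ge\delta/2\}$ has density at least $\delta/2\ge e^{-\tau}$. By Lemma~\ref{lem:per}, $\Delta\le36\tau$ on $B$. Let $\Theta=\sum_{i\le k}u_i\otimes u_i\otimes\bar u_i\otimes\bar u_i$. Since $D_\alpha$ is real and diagonal,
\begin{equation}\label{eq:nu}
\Delta(\alpha)=\|\Theta\|^2-\langle\Theta,D_\alpha^{\otimes4}\Theta\rangle=\sum_y\nu(y)\,(1-\chi_\alpha(y)),
\end{equation}
where $\nu(y)\ge0$ is the squared norm of the coordinates of $\Theta$ whose four labels sum to $y$. In particular, $\nu$ is supported on $|y|_L\le4$. Define
\[
\Gamma=\{y:\ \nu(y)>0,\ \E_{\alpha\in B}\chi_\alpha(y)\ge\tfrac12\}.
\]
Averaging \eqref{eq:nu} over $B$ gives $\nu(\F^n\setminus\Gamma)\le72\tau$.

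Choose a basis $y_1,\dots,y_h\in\Gamma$ of the span of $\Gamma$. For uniform $\alpha$ the signs $\chi_\alpha(y_i)$ are independent. Jensen's inequality on $B$ gives
\[
e^{-\tau}e^{h/4}\le\E_\alpha\exp\Big(\tfrac12\sum_{i}\chi_\alpha(y_i)\Big)=\cosh(\tfrac12)^h\le e^{h/8},
\]
so $h\le8\tau$. Let $B'\supseteq B$ consist of the $\alpha$ for which $\chi_\alpha$ agrees on $\Gamma$ with some $\chi_\beta$, $\beta\in B$. The indicator $1_{B'}$ depends only on the signs $\chi_\alpha(y_i)$, so its spectrum lies in $\{|y|_L\le32\tau\}$. By \eqref{eq:nu}, $\Delta\le36\tau+2\cdot72\tau=180\tau$ on $B'$.

\emph{The continuation.} Set
\[
g(\zeta)=\E_\alpha\,\chi_\alpha(z)\,1_{B'}(\alpha)\,g_\alpha(\zeta).
\]
Since $\hat q^2<\delta/2$ outside $B'$, we have $g(1)\ge\delta/2\ge e^{-\tau}$. Also $|g|\le e^{90\tau}$ on $\mathcal D$. Let $M$ be the order of vanishing of $g$ at $0$. The coefficient of $\zeta^M$ is nonzero, so (ii) forces
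\[
|z|_L\le2M+32\tau .
\]
The open set $\mathcal D$ contains $[0,1]$. Fix an open rectangle in $\mathcal D$ containing $[0,1]$, and a conformal map $\varphi$ from it onto the unit disc with $\varphi(0)=0$. The Schwarz lemma gives
\[
e^{-\tau}\le g(1)\le e^{90\tau}|\varphi(1)|^M .
\]
As $|\varphi(1)|<1$ is an absolute constant, $M=O(\tau)$.
\end{proof}

It remains to construct the interpolating polynomials.

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Measure $\psi_\alpha$ in the occupation basis of $u_1,\dots,u_m$, and call the result $(r_1,\dots,r_m)$. Define
\[
g_\alpha(\zeta)=\E\prod_{i\le k}\big(1+(r_i-1)\zeta\big).
\]
There are $k$ photons, so $\prod_{i\le k}r_i$ is the indicator of $r_1=\dots=r_k=1$. This gives (i).

The coefficient of $\zeta^j$ is a fixed linear combination of the moments $\E\prod_{i\in I}r_i$ with $I\subseteq[k]$ and $|I|\le j$. Applying the annihilation operators of $u_i$, $i\in I$, to \eqref{eq:orbit} and taking the squared norm gives
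\[
\E\prod_{i\in I}r_i=\sum_{J\subseteq[k],\,|J|=|I|}\big|\Per (A_\alpha)_{I,J}\big|^2 .
\]
Every entry of $A_\alpha$ has spectrum in $L$, which proves (ii).

For (iii), let $N$ be the number of $i\le k$ with $r_i=0$. Then $\sum_{i\le k}\max(r_i-1,0)\le N$, so the product has modulus at most $|1-\zeta|^N(1+|\zeta|)^N$. It suffices to bound
\[
\E\,(17/16)^N=\sum_{I\subseteq[k]}16^{-|I|}\Pr[r_i=0\text{ for all }i\in I].
\]
By Lemma~\ref{lem:per} we can order the orthonormal vectors $D_\alpha u_j$, $j\le k$, as $v_i=c_iu_i+\xi_i$ with $\xi_i\perp u_i$ and $\sum_i\|\xi_i\|^2\le2\Delta(\alpha)$. The matrix $\Xi$ with columns $\xi_i$ is a difference of two contractions, so $\|\Xi\|_{\rm op}\le2$.

The projection onto $r_i=0$ for all $i\in I$ is the substitution $u_i\mapsto0$, $i\in I$. Its value on $\prod_i v_i$ does not change if $v_i$ is replaced by $\xi_i$ for $i\in I$. Therefore
\[
\Pr[r_i=0\text{ for all }i\in I]\le\Big\|\prod_{i\in I}\xi_i\prod_{i\in[k]\setminus I}v_i\Big\|^2\le2^{|I|}\Big\|\prod_{i\in I}\xi_i\Big\|^2 .
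\]
For the last step, expand $\prod_{i\in I}\xi_i$ in an orthonormal basis extending the $v_i$. Multiplication by distinct $v_i$ keeps monomials distinct, and scales the squared norm of a monomial with exponents $s_i$ by at most $\prod_i(s_i+1)\le2^{|I|}$. The Gaussian formula for the norm now yields
\[
\E\,(17/16)^N\le\E_g\prod_i\Big(1+\tfrac18|\xi_i(g)|^2\Big)\le\E_g\,e^{\frac18\sum_i|\xi_i(g)|^2}=\det\big(\mathbb I-\tfrac18\Xi^\dagger\Xi\big)^{-1}.
\]
Since $(1-x)^{-1}\le e^{2x}$ on $[0,\frac12]$, this is at most $\exp(\frac14\sum_i\|\xi_i\|^2)\le e^{\Delta(\alpha)/2}$.
\end{proof}

\begin{cor}[At most one data point is retained]\label{cor:data}
Fix a linear readout on $m$ modes. Draw $y_1,\dots,y_t$ independently from a distribution whose probabilities are all at most $2^{-h}$, and let $p$ be their empirical distribution. With probability at least $1-t^22^{-h/2}$, the following holds for all $k$ and $U$ simultaneously. All but at most one of the data points satisfy
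\[
q(y_i)\le\omega:=2\exp\big(-ch/\log(m+1)\big),
\]
and $d_{\rm TV}(p,q)\ge1-1/t-t\omega$.
\end{cor}

\begin{proof}
Put $d=h/(2\log_2(m+1))$. At most $(m+1)^d=2^{h/2}$ strings have label length at most $d$. With the stated probability, $|y_i+y_j|_L>d$ for all $i\ne j$. If $y_j$ is the data point of largest probability under $q$, then $q(y_i)^2\le q(y_i)q(y_j)\le4e^{-cd}$ for $i\ne j$. Finally, $1-d_{\rm TV}(p,q)=\sum_i\min(1/t,q(y_i))$.
\end{proof}

When $m$ and $t$ are polynomial in $n$ and $h/\log^2n\to\infty$, the best fit is only negligibly better than a point mass. Taking $h=n$ and $t$ constant also shows that $\varepsilon$-universality needs $2^{\Omega_\varepsilon(n)}$ modes for every fixed $\varepsilon<1$.

\begin{remark}[Deterministic lifts]
The corollary also bears on the training procedure of \cite{source}, whatever the readout. A deterministic lift is injective, so it preserves the bound $2^{-h}$. Apply the corollary to the lifted data and the linear readout $s\mapsto s\bmod2$. In the regime above, the bare sampler gives non-negligible probability to at most one lifted data point. This concerns the target of the surrogate loss. It does not bound the error after a nonlinear readout.
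\end{remark}

\subsection{Rigidity near a point mass}

Theorem~\ref{thm:two} says nothing once every string is a sum of two labels, which can happen with $O(2^{n/2})$ modes. At that size, interference can help.

\begin{remark}[A quadratic saving]\label{rem:saving}
Let $n$ be even, $0<\eta<1$, and $T=\{y:y_n=1\}$. Consider $p=(1-\eta)\delta_0+\eta\Unif(T)$. A sum of two independent nonconstant variables cannot have support $\{0\}\cup T$. Indeed, after a shift both supports contain $0$, and any two nonzero elements, one from each, must be equal. Distinguishable photons therefore need more than $2^{n-1}$ labels to realize $p$ exactly.

Bosons need only $\frac32\,2^{n/2}$. Let $K$ be the subspace on the first $n/2$ coordinates. Take a mode $e_a$ with label $a$ for each $a\in K$, and a photon $u_\gamma=|K|^{-1/2}\sum_a\gamma(a)e_a$ for each character $\gamma$ of $K$. Each $D_\alpha$ permutes these photons, so the output is always $0$. This is the suppression effect in Sylvester interferometers \cite{crespi}. Now replace one $u_\gamma$ by $\sqrt{1-\eta}\,u_\gamma+\sqrt\eta\,v$, where $v$ is uniform on new modes labelled by the elements of $T$ supported on the last $n/2$ coordinates. By \eqref{eq:char},
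\[
\hat q(\alpha)=1-\eta+\eta\,\langle v,D_\alpha v\rangle\,1[\alpha\perp K]=\hat p(\alpha).
\]
\end{remark}

This example exploits additive structure in the target. A set $S\subseteq\F^n$ is a \emph{Sidon set} if no four distinct elements of it sum to zero. For such supports, nearly all the probability must lie in one translate of the label set, as it would for a single moving photon.

\begin{theorem}[Rigidity]\label{thm:rigid}
There is an absolute constant $\eta_0>0$ with the following property. Let $q$ be the distribution of a linear EBSBM, $S$ a Sidon set, $y_0\in S$ and $0<\eta\le\eta_0$. Suppose that
\[
q(y_0)=1-\eta,\qquad q(y)\le\eta/1000\quad(y\in S\setminus\{y_0\}),\qquad q(\F^n\setminus S)\le\eta^3 .
\]
Then some translate $L'$ of $L$ contains $y_0$ and satisfies $q(\F^n\setminus L')\le C\eta^2$.
\end{theorem}

The reason is as follows. If two photons both produce jumps away from $y_0$, they jump together with probability of order $\eta^2$, and a double jump leaves $S$. For bosons we must rule out two further possibilities: that double jumps cancel by interference, and that $D_\alpha$ permutes the relevant photons as in Remark~\ref{rem:saving}.

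We use two estimates, proved in Appendix~\ref{app:est}. For a tuple $X=(x_1,\dots,x_k)$ with $x_i\perp u_i$, put $\|X\|^2=\sum_i\|x_i\|^2$ and
\[
\Psi_d(X)=\sum_{I\subseteq[k],\,|I|=d}\ \prod_{i\in I}x_i\prod_{i\in[k]\setminus I}u_i .
\]

\begin{lemma}[Expansion]\label{lem:expand}
We have $\Psi_1(X)\perp\psi$, $\|\Psi_1(X)\|^2\le2\|X\|^2$, and $\|\Psi_d(X)\|\le2(5\|X\|)^d$ for all $d$.
\end{lemma}

\begin{lemma}[Limited cancellation]\label{lem:cancel}
For finite families of linear forms $(a_y)$ and $(b_y)$,
\[
\sum_{\{y,y'\},\,y\ne y'}\|a_yb_{y'}+a_{y'}b_y\|^2\ \ge\ \Big(\sum_y\|a_y\|^2\Big)\Big(\sum_y\|b_y\|^2\Big)-4\sum_y\|a_y\|^2\|b_y\|^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
By changing $b$ we may assume $y_0=0$. Let $T=S\setminus\{0\}$ and $\mu=\eta/1000$. All error terms are in Hilbert space norm and are uniform in $\alpha$.

\emph{Step 1: linearization.} Since $\hat q(\alpha)\ge1-2\eta$, Lemma~\ref{lem:per} gives $\Delta(\alpha)=O(\eta)$. It also gives permutations $\pi_\alpha$ and scalars $c_i(\alpha)$ with
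\[
D_\alpha u_{\pi_\alpha(i)}=c_i(\alpha)\big(u_i+x_i(\alpha)\big),\qquad x_i(\alpha)\perp u_i,\qquad\|X(\alpha)\|^2=O(\eta).
\]
Thus $\psi_\alpha$ is a scalar multiple of $\sum_d\Psi_d(X(\alpha))$. Taking the inner product with $\psi$ and using Lemma~\ref{lem:expand} shows that the scalar is $1+O(\eta)$.

For $I\subseteq[k]$, define a linear map $R_I$ on states as follows. Expand in monomials in $u_1,\dots,u_m$. Keep those for which $I$ is exactly the set of $i\le k$ with $u_i$ absent, and divide them by $\prod_{i\in[k]\setminus I}u_i$. Different $I$ keep different monomials, and division does not increase their norms. Hence $R_1=(R_{\{i\}})_i$ and $R_2=(R_{\{i,j\}})_{i<j}$ are contractions.

Write $x_{i|j}$ for $x_i$ with its $u_j$-component removed, and define the bilinear map $Q(X,X')=(x_{i|j}\,x'_{j|i})_{i<j}$. Then $\|Q(X,X')\|\le\sqrt2\|X\|\|X'\|$, and
\[
R_1\psi=0,\quad R_1\Psi_1(X)=X,\quad R_2\psi=R_2\Psi_1(X)=0,\quad R_2\Psi_2(X)=Q(X,X).
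\]
Put $Z^y=(z^y_i)_i=R_1\psi^y$ and $Z(\alpha)=\sum_{y\in S}\chi_\alpha(y)Z^y$. Note that $z_i^y\perp u_i$ and $\|Z^y\|^2\le q(y)$. The part of $\psi_\alpha$ coming from $y\notin S$ has norm at most $\eta^{3/2}$. Applying $R_1$ and $R_2$ to the expansion of $\psi_\alpha$ therefore gives
\begin{align}
X(\alpha)&=Z(\alpha)+O(\eta),\label{eq:XZ}\\
\psi_\alpha&=\psi+\Psi_1(Z(\alpha))+O(\eta),\label{eq:first}\\
R_2\psi_\alpha&=Q(Z(\alpha),Z(\alpha))+O(\eta^{3/2}).\label{eq:second}
\end{align}
By \eqref{eq:first} and Parseval's identity, every $T'\subseteq T$ satisfies
\begin{equation}\label{eq:mass}
q(T')^{1/2}\le\Big(2\sum_{y\in T'}\|Z^y\|^2\Big)^{1/2}+O(\eta).
\end{equation}

Define, for $i\ne j$ in $[k]$,
\[
w_i=\sum_{y\in T}\|z_i^y\|^2,\qquad e_{ij}=\sum_{y\in T}|\langle u_j,z^y_i\rangle|^2,\qquad w_{i|j}=\sum_{y\in T}\|z^y_{i|j}\|^2=w_i-e_{ij}.
\]
Since $q(T)\ge\eta-\eta^3$, \eqref{eq:mass} gives $\sum_iw_i\ge0.4\eta$ when $\eta_0$ is small. Clearly $\sum_je_{ij}\le w_i$. Moreover $e_{ij}\le\mu$ by Bessel's inequality: the functional $\phi\mapsto\langle u_j,R_{\{i\}}\phi\rangle$ has norm at most $1$, and the $\psi^y$, $y\in T$, are orthogonal with squared norms at most $\mu$.

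\emph{Step 2: double jumps.} Let $y\ne y'$ be in $T$. Since $S$ is a Sidon set containing $0$, the sum $y+y'$ lies outside $S$ and comes from no other pair in $S$. The Fourier coefficient of $Q(Z(\alpha),Z(\alpha))$ at $y+y'$ is therefore $Q(Z^y,Z^{y'})+Q(Z^{y'},Z^y)$. The coefficients of $R_2\psi_\alpha$ outside $S$ have total squared norm at most $\eta^3$. By \eqref{eq:second} and Parseval,
\begin{equation}\label{eq:E}
\sum_{i<j}E_{ij}=O(\eta^3),\qquad E_{ij}=E_{ji}:=\sum_{\{y,y'\}\subseteq T,\,y\neq y'}\big\|z^y_{i|j}z^{y'}_{j|i}+z^{y'}_{i|j}z^y_{j|i}\big\|^2 .
\end{equation}
On the other hand, Lemma~\ref{lem:cancel} gives
\begin{equation}\label{eq:Elow}
E_{ij}\ \ge\ w_{i|j}w_{j|i}-4\sum_{y\in T}\|z^y_{i|j}\|^2\|z^y_{j|i}\|^2\ \ge\ (w_i-5\mu)\,w_{j|i}.
\end{equation}

\emph{Step 3: one photon dominates.} Call $i$ \emph{heavy} if $w_i\ge0.01\eta$, and \emph{light} otherwise. Two heavy indices would give $E_{ij}\ge(0.005\eta)(0.009\eta)$, contradicting \eqref{eq:E} for small $\eta_0$.

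Let $W$ be the sum of $w_i$ over light $i$. With sums over light indices only,
\begin{gather*}
\sum_{i<j}w_{i|j}w_{j|i}\ge\sum_{i<j}w_iw_j-\sum_{i\ne j}e_{ij}w_j\ge\tfrac12W^2-0.015\eta W,\\
4\sum_{i<j}\sum_{y\in T}\|z_i^y\|^2\|z_j^y\|^2\le2\mu W .
\end{gather*}
By \eqref{eq:E} and \eqref{eq:Elow}, $W(W/2-0.017\eta)\le O(\eta^3)$, so $W\le0.1\eta$. There is thus exactly one heavy index, say $1$, and $w_1\ge0.3\eta$. Using \eqref{eq:Elow} for the pairs $(1,j)$ now gives the stronger bound
\begin{equation}\label{eq:rest}
\sum_{j\ne1}w_{j|1}=O(\eta^2).
\end{equation}

\emph{Step 4: this photon is never permuted.} Let $P_i(\alpha)$ be the orthogonal projection onto $u_i+x_i(\alpha)$. In Hilbert--Schmidt norm,
\[
P_i(\alpha)=u_iu_i^\dagger+x_i(\alpha)u_i^\dagger+u_ix_i(\alpha)^\dagger+O(\eta).
\]
By \eqref{eq:XZ}, its standard deviation over uniform $\alpha$ is $\sqrt{2w_i}+O(\eta)$.

Fix $\beta$ and let $j=\pi_\beta(1)$. The operator $D_\beta P_j(\alpha)D_\beta$ projects onto $D_{\alpha+\beta}u_{\pi_\alpha(j)}$, so it is one of the $P_i(\alpha+\beta)$. It is within $O(\sqrt\eta)$ of $u_1u_1^\dagger$, so it equals $P_1(\alpha+\beta)$. This holds for every $\alpha$, so $P_j$ and $P_1$ have the same standard deviation. Since $w_1\ge0.3\eta$, the index $j$ cannot be light. Thus $\pi_\beta(1)=1$ for all $\beta$.

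\emph{Step 5: the labels.} We now have
\[
c_1(\alpha)=\langle u_1,D_\alpha u_1\rangle=\sum_{\ell\in L}\lambda(\ell)\chi_\alpha(\ell),
\]
where $\lambda(\ell)$ is the squared norm of $u_1$ on the modes labelled $\ell$. As $c_1(\alpha)^2=1-O(\eta)$, Parseval gives $\sum_\ell\lambda(\ell)^2=1-O(\eta)$. So some $\ell_*\in L$ has $\lambda(\ell_*)=1-O(\eta)$, and
\[
x_1(\alpha)=\chi_\alpha(\ell_*)D_\alpha u_1-u_1+O(\eta).
\]
The main term has spectrum in $L'=L+\ell_*$, which contains $0$. With $T'=T\setminus L'$, it follows from \eqref{eq:XZ} that
\begin{equation}\label{eq:row}
\sum_{y\in T'}\|z_1^y\|^2=O(\eta^2).
\end{equation}
For $j\ne1$ the vectors $u_1+x_1$ and $u_j+x_j$ are orthogonal. Hence the vector $(\langle u_1,x_j\rangle+\langle x_1,u_j\rangle)_{j\ne1}$ has norm at most $\|x_1\|\|X\|=O(\eta)$. The characters are real, so \eqref{eq:XZ}, \eqref{eq:row} and Parseval give
\begin{equation}\label{eq:col}
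\sum_{y\in T'}\sum_{j\ne1}|\langle u_1,z_j^y\rangle|^2=O(\eta^2).
\end{equation}
Together, \eqref{eq:rest}, \eqref{eq:row} and \eqref{eq:col} show that $\sum_{y\in T'}\|Z^y\|^2=O(\eta^2)$. By \eqref{eq:mass}, $q(\F^n\setminus L')\le q(T')+\eta^3=O(\eta^2)$.
\end{proof}

\subsection{The number of modes needed for universality}

Rigidity turns universality into a question about sets that contain translates of many other sets. Such sets were studied by Alon, Bukh and Sudakov \cite{abs}, and the counting argument and block construction below are standard in that setting.

\begin{theorem}[Size of universal linear EBSBMs]\label{thm:size}
Let $0\le\varepsilon<1$.
\begin{enumerate}
\item[(a)] Every $\varepsilon$-universal linear readout has
\[
m\ \ge\ \big(1-C\varepsilon^{1/3}-Cn2^{-n/4}\big)\,2^n .
\]
Conversely, $\lceil(1-\varepsilon)2^n\rceil+2n$ modes suffice.
\item[(b)] Let $2000\le t\le2^{n/4}$ and $\varepsilon\le ct^{-3}$. Every linear readout that is $\varepsilon$-universal for distributions on at most $t$ strings has
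\[
m\ \ge\ \tfrac12\,2^{n(1-1/t)} .
\]
Conversely, $2t\,2^{n(1-1/t)}+2n$ modes suffice with zero error.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Lower bounds.} We may assume that $\varepsilon$ is positive and below a small absolute constant. Put $\theta=2\varepsilon^{1/3}$. For a Sidon set $S\ni y_0$ with $|S|\ge2000$, consider the target
\[
p=(1-\theta)\delta_{y_0}+\theta\Unif(S\setminus\{y_0\}).
\]
If $d_{\rm TV}(p,q)\le\varepsilon=\theta^3/8$, then $\eta=1-q(y_0)$ lies in $[0.9\theta,1.1\theta]$. Also $q(\F^n\setminus S)\le\varepsilon\le\eta^3$, and $q(y)\le\theta/1999+\varepsilon\le\eta/1000$ on $S\setminus\{y_0\}$. Theorem~\ref{thm:rigid} gives a translate $L'\ni y_0$ with $p(\F^n\setminus L')=O(\theta^2)$. In other words,
\begin{equation}\label{eq:cover}
\text{some translate of $L$ contains $y_0$ and all but a fraction $O(\theta)$ of $S\setminus\{y_0\}$.}
\end{equation}
We also use that $t\le2^{n/4}$ independent uniform strings are distinct and form a Sidon set, except with probability at most $\big(\binom t2+\binom t4\big)2^{-n}<\frac12$.

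For (a), we may assume that $n$ is large. Let $t=\lfloor2^{n/4}\rfloor$ and $\rho=1-|L|/2^n$. If $\rho<8n/(t-1)$ we are done. Otherwise, draw $y_0,\dots,y_{t-1}$ uniformly. By the Chernoff bound, a given translate of $L$ misses less than a fraction $\rho/2$ of $y_1,\dots,y_{t-1}$ with probability at most $e^{-\rho(t-1)/8}\le e^{-n}$. There are $2^n$ translates and $2^ne^{-n}<\frac12$. So for some Sidon set every translate misses at least that fraction, and \eqref{eq:cover} gives $\rho=O(\theta)$.

For (b), choose $c$ so small that the fraction in \eqref{eq:cover} is below $1/t$. Then every Sidon set of size $t$ lies in a translate of $L$. At most $2^n|L|^t$ ordered $t$-tuples lie in a translate, so $2^n|L|^t\ge\frac12\,2^{nt}$.

\emph{Constructions.} Use $n$ photons to produce an arbitrary offset: the $i$-th has two modes of its own, labelled by $0$ and by the $i$-th unit vector. One further photon ranges over modes labelled by a set $L_0$. This model realizes every distribution on every translate of $L_0$, without collisions.

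For (a), take any $L_0$ of size $\lceil(1-\varepsilon)2^n\rceil$. By averaging, some translate has $p$-mass at least $1-\varepsilon$, and we condition $p$ on it. For (b), fix $t$ disjoint blocks of $\lfloor n/t\rfloor$ coordinates, and let $L_0$ consist of the strings that vanish on some block. Then $|L_0|\le2t\,2^{n(1-1/t)}$. Given $y_1,\dots,y_t$, choose an offset $a$ that agrees with $y_i$ on block $i$. Every $y_i$ lies in $L_0+a$.
\end{proof}

In particular, the last level of the family in Theorem~\ref{thm:muh} and the single-photon model of \cite{source} both have optimal size among linear EBSBMs, up to a factor $1+o(1)$.

\section{Discussion and open problems}\label{sec:discussion}

A linear readout allows classical training on the true loss, and it is compatible with the MUH property. That property says little about what the polynomial-size levels can fit. In our family they inherit the hardness of boson sampling, yet they cannot approximate the uniform distribution on two random strings. Adding photons does not repair this, nor does it reduce the number of modes needed for universality to leading order.

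Our bounds are in total variation, and a given kernel may not detect the discrepancy. An inability to memorize data also does not prevent a good fit to a structured source. We have not optimized the constants, and we do not know whether $\varepsilon^{1/3}$ can be replaced by $\varepsilon$ in Theorem~\ref{thm:size}(a), or what the optimal size is in part (b) for small $t$. For errors close to $1$ we have an exponential lower bound, but not the correct exponent.

It would also be useful to know which small changes to the model remove these obstructions. Our results do not cover input modes with several photons, or postselection on very unlikely events (see Remark~\ref{rem:coll}). Nor do they cover readouts whose output parities are short linear combinations of phase shifters, for which Lemma~\ref{lem:train} still has an analogue.

\appendix

\section{Stability of the permanent}\label{app:per}

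We use two published inequalities. Let $z$ be uniform on the torus $\mathbb T^k=\{z\in\mathbb C^k:|z_i|=1\}$. The first, due to K\"onig, Sch\"utt and Tomczak-Jaegermann \cite{kst} (see also \cite[Theorem 4]{bd}), is
\begin{equation}\label{eq:kst}
\E\Big|\sum_ja_jz_j\Big|\le\tfrac{\sqrt\pi}2\|a\|_2+\big(1-\tfrac{\sqrt\pi}2\big)\|a\|_\infty\qquad(a\in\mathbb C^k).
\end{equation}
The second is the logarithmic Sobolev inequality on the circle \cite{ey}, which tensorizes. For real Lipschitz $F$, with the gradient taken in the angles,
\begin{equation}\label{eq:lsi}
\E[F^2\log F^2]-\E[F^2]\log\E[F^2]\le2\,\E|\nabla F|^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:per}]
Let $V(z)=2k-2\|Az\|_1$. Glynn's formula $\Per A=\E\prod_i\bar z_i(Az)_i$ and the inequality $x\le e^{x-1}$ give
\[
|\Per A|\le\E\,e^{-V/2}.
\]
The map $z\mapsto(Az,(\mathbb I-A^\dagger A)^{1/2}z)$ is an isometry. The squared distance from the image of $z$ to $\mathbb T^k\times\{0\}$ is
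\[
\sum_i\big(|(Az)_i|-1\big)^2+k-\|Az\|_2^2=V(z).
\]
Hence $\sqrt V$ is $1$-Lipschitz, and $|\nabla V|^2\le4V$ almost everywhere.

We apply Herbst's argument \cite{ledoux}. Let $H(\lambda)=-\log\E e^{-\lambda V}$ for $\lambda>0$. Inequality \eqref{eq:lsi} with $F=e^{-\lambda V/2}$ gives $H-\lambda H'\le2\lambda^2H'$. So $(2+1/\lambda)H(\lambda)$ is nondecreasing, and its limit at $0$ is $\E V$. Applying \eqref{eq:kst} to each row of $A$,
\[
H(\tfrac12)\ge\tfrac14\E V\ge\tfrac12\big(1-\tfrac{\sqrt\pi}2\big)\Sigma\ge\Sigma/18 .
\]
This is the first bound. With $M_i=\max_j|A_{ij}|$ we have
\[
1-M_i^2\le1-\sum_j|A_{ij}|^4\le1-M_i^4\le4(1-M_i),
\]
so $\Delta(A)\le4\Sigma$, which gives the second.

Finally, the entries with $|A_{ij}|^2>\frac12$ lie in distinct rows and columns. Extend them to a permutation $\pi$. In every row, $1-|A_{i\pi(i)}|^2\le2(1-M_i^2)$, and the sum of these bounds is at most $2\Delta(A)$.
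\end{proof}

\section{Two estimates in Fock space}\label{app:est}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
In the $i$-th term of $\Psi_1(X)$, the only absent variable among $u_1,\dots,u_k$ is $u_i$. The terms are therefore orthogonal to each other and to $\psi$. Their monomials have squared norm $1$ or $2$, so $\|\Psi_1(X)\|^2\le2\|X\|^2$.

For the last claim, apply Cauchy's estimate to $\zeta\mapsto\prod_i(u_i+\zeta x_i)$. It suffices to show that $\|\prod_i(u_i+x_i)\|\le2$ when $\|X\|=\frac15$. Write the Gram matrix of the factors as $\mathbb I+E$, and let $F=(|E_{ij}|)$. Then $\tr F=\frac1{25}$ and $\|F\|_{\rm HS}\le\frac25+\frac1{25}$, so $\tr F^l\le2^{-l}$ for all $l\ge1$. The permanent of $\mathbb I+F$ is the sum, over collections of disjoint directed cycles (loops included), of the product of their $F$-weights. Dropping disjointness and using \eqref{eq:inner},
\[
\Big\|\prod_i(u_i+x_i)\Big\|^2\le\Per(\mathbb I+F)\le\exp\Big(\sum_{l\ge1}\frac{\tr F^l}l\Big)\le2 .\qedhere
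\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
By \eqref{eq:inner}, $\|a\|^2\|b\|^2\le\|ab\|^2\le2\|a\|^2\|b\|^2$ for linear forms $a,b$. If $G_a$ and $G_b$ are the Gram matrices of the two families, \eqref{eq:inner} also gives
\[
\sum_{y,y'}\langle a_yb_{y'},a_{y'}b_y\rangle=\tr(G_aG_b)+\Big|\sum_y\langle a_y,b_y\rangle\Big|^2\ge0 .
\]
The sum of $\|a_yb_{y'}+a_{y'}b_y\|^2$ over all ordered pairs is thus at least $2(\sum_y\|a_y\|^2)(\sum_y\|b_y\|^2)$. The diagonal terms contribute at most $8\sum_y\|a_y\|^2\|b_y\|^2$. Subtract them and divide by two.
\end{proof}

\end{document}
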